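# Spectral Limits of Guaranteed Privacy-Preserving Interval Observers for Full-State Release in Leontief Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the guaranteed private interval observers of Khajenejad and Martínez can be improved on Leontief networks, the model of their market example. The network has $n$ agents, fixed degree and unit noise bounds. Its whole state is measured and released, and any two measurement signals within $\ell_2$-distance $\rho$ are adjacent. We show that strong $(\epsilon,\delta)$-guaranteed privacy, with $0<\delta\le1$, forces $e^\epsilon\gtrsim\sqrt{n\rho}$ for every choice of observer gains and perturbation factor. On undirected vertex-transitive networks, we find up to constants the least $e^\epsilon$ attainable by these observers and by arbitrary causal interval framers. The first is governed by the Green function of the network, and the second by its number of slow modes. For $\rho\ge1$, their ratio is $O(\min\{\rho^{1/2},n^{1/4}\})$, and expanders attain this bound when $\rho\le\sqrt n$. On large periodic lattices, the best observer is order-optimal in dimension one, loses a factor $(\log\rho)^{1/4}$ in dimension two, and loses a power of $\rho$ in higher dimensions. Finally, two observers run in parallel recover the optimal order on these lattices.

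## I. Introduction

An operator who publishes guaranteed bounds on the states of a network also publishes information about the measurements behind them. Guaranteed privacy [1], [2] asks that the intervals computed from adjacent measurements overlap and that their points be within distance $e^\epsilon$ of each other. The design in [1] optimizes the gains of an interval observer under sufficient conditions for this requirement. It leaves open what the best gains can achieve, and how much the observer structure itself loses. We answer both questions, up to constants, for full-state release in undirected vertex-transitive Leontief networks.

*Literature Review.* Differential privacy has been studied for filters [3], interval observers [4] and zonotopic estimators [5]. The closest work to ours is [1], which gives sufficient conditions for guaranteed privacy of an observer with the gain structure of [6], but no lower bounds. McGlinchey and Mason [7] upper bound the $\ell_2$ sensitivity of positive Luenberger observers and ask about its trade-off with convergence. Their lower bound on the gain, $\|L\|\ge(\|A\|-1)/\|C\|$, is vacuous here because $\|A\|=1$. A recent limitation result [8] concerns Kalman filters and a stochastic leakage measure.

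Dimension-dependent limits are known for local feedback [9] and for estimation from relative measurements [10], where Green functions and effective resistances also appear. The lower bounds of [9] assume local, spatially invariant gains. We make neither assumption. Our proofs borrow the potential-theoretic bound on capacity [11], and the use of spectral filters and Gaussian priors in minimax estimation [12].

*Contributions.* On every regular Leontief network with full-state release, we prove a square-root barrier for the observers of [1], allowing dense gains of arbitrary signs. On undirected vertex-transitive networks, we sharpen it to a two-sided Green function formula (Theorem 1). On vertex-transitive networks with a normal system matrix, we give a second formula for the optimum over all causal framers, including nonlinear ones (Theorem 2). Comparing the formulas shows that the largest possible improvement on the latter class has order $n^{1/4}$ (Theorem 3 and Corollary 1). Lastly, on large lattices we remove the loss with two observers that use only local gains (Proposition 2).

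## II. Preliminaries

*Notation.* $\mathbb{IR}^n$ is the set of closed bounded axis-parallel boxes, called intervals. $\mathbf 1$ is the vector of ones, $D_f$ is the diagonal matrix with diagonal $f$, and $|M|$ is the entrywise absolute value. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\langle X,Y\rangle=\operatorname{tr}X^\top Y$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on the parameters $a,m$ introduced below, unless stated otherwise.

**Proposition 1** (Standard facts [13], [14]).

1. $|\langle X,Y\rangle|\le\|X\|_*\|Y\|$ and $\|XY\|_*\le\|X\|_F\|Y\|_F$. Moreover, $\|X\|^2$ is at most the product of the largest absolute row sum and the largest absolute column sum of $X$.
2. If $X,Y\succ0$ and $X^2\preceq Y^2$, then $X\preceq Y$ and $Y^{-1}\preceq X^{-1}$.
3. If $\gamma$ is a standard Gaussian vector and $f$ is $1$-Lipschitz, then $\operatorname{Var}f(\gamma)\le1$.

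## III. Problem Formulation

### A. System Assumptions

Consider $n$ agents on a loopless directed graph with all in-degrees and out-degrees equal to $m\ge1$. For fixed $a\in(0,1/2]$, let

$$x^i_{k+1}=(1-a)x^i_k+\frac am\sum_{j\in\mathcal N_i}x^j_k+w^i_k,\qquad y_k=x_k+v_k.\tag{1}$$

Here $w_k,v_k\in[-1,1]^n$, and $x_0$ lies in a known interval centered at the origin. After centering and scaling, the market in [1, Sec. VI] is (1) on a directed ring. That example releases the sum of the states. We release the whole state, which is the case $\Gamma=I$ of [1].

Write (1) as $x_{k+1}=Ax_k+w_k$. The matrix $A$ is doubly stochastic, so $\|A\|=1$. Let $B$ be the zero-one matrix with the same support as $A$. It has $\Delta=m+1$ ones in each row and column.

**Definition 1** (Homogeneous Network). The network is *homogeneous* if its graph is vertex-transitive and $AA^\top=A^\top A$.

All undirected vertex-transitive networks are homogeneous, and so is the directed ring. Let $\lambda_1,\dots,\lambda_n\in[0,1]$ be the eigenvalues of $\mathcal L=I-(A^\top A)^{1/2}$. In a homogeneous network, every function of $\mathcal L$ commutes with $A$ and has constant diagonal. In an undirected network, $0\preceq A\preceq I$ and $\mathcal L=I-A$. For $t\ge1$, define

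$$\mu(t)=\frac{\#\{j:\lambda_j\le1/t\}}n,\qquad G(t)=\frac1n\sum_{j=1}^n\frac1{\lambda_j+1/t}.$$

These are the fraction of slow modes and the mean diagonal entry of the Green function $(\mathcal L+I/t)^{-1}$. Note that $\mu(t)\ge1/n$ and $G(t)\le t$.

**Definition 2** (Framer). A *framer* is a sequence of Borel maps $\mathcal M_k(y)=\mathcal M_k(y_0,\dots,y_k)\in\mathbb{IR}^n$, defined for all signals $y$, such that $x_k\in\mathcal M_k(y)$ along every trajectory of (1).

The observers of [1] are particular framers. Given any $L,N\in\mathbb R^{n\times n}$, put

$$T=I-N,\quad M=TA-L,\quad K=L+MN,\quad\text{so that}\quad MT=TA-K.\tag{2}$$

Then $\xi_k=Tx_k$ satisfies $\xi_{k+1}=M\xi_k+K(y_k-v_k)+Tw_k$ and $x_k=\xi_k+N(y_k-v_k)$.

**Definition 3** (Observer). An *observer* is specified by gains $L,N$ with $|M|$ Schur stable and a perturbation factor $\alpha\ge1$. It releases $[c_k-r_k,c_k+r_k]$, where

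$$\begin{aligned}\hat\xi_{k+1}&=M\hat\xi_k+Ky_k,&c_k&=\hat\xi_k+Ny_k,\\ h_{k+1}&=|M|h_k+b,&r_k&=\alpha(h_k+|N|\mathbf 1),\end{aligned}\tag{3}$$

and $b=|T|\mathbf 1+|K|\mathbf 1$. The initialization is independent of the data and satisfies $|Tx_0-\hat\xi_0|\le\alpha h_0$ for all admissible $x_0$.

This is [1, Eq. (11)] in center-radius form. The coefficient of $v_k$ is printed there with $T+MN$. We use $L+MN$, as (2) requires.

### B. Guaranteed Privacy

Fix $\rho>0$ and $\delta\in(0,1]$. Any two signals with $\sum_k\|y_k-y'_k\|^2\le\rho^2$ are called *adjacent*.

**Definition 4** (Guaranteed Privacy [1]). A framer is *strongly $(\epsilon,\delta)$-guaranteed private* at time $k$ if, for all adjacent $y,y'$,

- $\|q-q'\|\le e^\epsilon$ for all $q\in\mathcal M_k(y)$ and $q'\in\mathcal M_k(y')$, and
- $\mathcal M_k(y)\cap\mathcal M_k(y')$ is nonempty and has $\ell_\infty$-diameter at least $\delta$.

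As in [1, Thm. 3], we require this only for all sufficiently large $k$. The *level* $E(\mathcal M)$ is the infimum of the values $e^\epsilon$ for which it holds, and is infinite if there are none.

**Remark 1.** As in [1, Defs. 5 and 6], adjacent signals range over a vector space and need not be outputs of (1). The lower bounds in Theorem 1 use this. The proof of [1, Thm. 2] bounds each sample $\|y_k-y_k'\|$ separately by $\rho$. That reading of adjacency admits more pairs, so our lower bounds remain valid for it. Our upper bounds are for the signal norm above.

**Problem 1.** Determine the infimum $E_{\rm obs}$ of the level over all observers, the infimum $E_{\rm opt}$ over all framers, and their largest possible ratio.

The gains defining $E_{\rm obs}$ need not satisfy the matrix inequalities of [1]. A lower bound on $E_{\rm obs}$ therefore applies to every synthesis method for (3).

## IV. Limits of Guaranteed Privacy-Preserving Interval Observer Design

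Our answers are expressed through

$$F_{\rm obs}=\inf_{t\ge1}\Big\{t+\frac{\rho\sqrt{G(t)}}t\Big\},\qquad F_{\rm opt}=\inf_{t\ge1}\Big\{t+\rho\sqrt{\frac{\mu(t)}t}\Big\}.$$

The argument has three steps.

**(i)** Privacy limits the sensitivity of the center. This makes $A-M$ small, apart from a matrix of low rank.

**(ii)** Since the radii evolve through $|M|$, narrow intervals require $A-M$ to have more mass on the edges of the network than off them. Testing this against a Green function gives $F_{\rm obs}$.

**(iii)** A general framer can correct only the slow modes. This gives $F_{\rm opt}$, and a Gaussian argument shows that no framer improves on it by more than a constant factor.

### A. Structure of Low-Sensitivity Observers

For an observer, let $h=\lim_kh_k$, so that $h=|M|h+b$. Let $\sigma_i^2$ be the sum of the squared norms of the $i$th rows of $N,K,MK,M^2K,\dots$, and put

$$S^2=\sum_i\sigma_i^2=\|N\|_F^2+\sum_{s\ge0}\|M^sK\|_F^2.$$

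By the Cauchy–Schwarz inequality and its equality case, the maximum of $|c_{k,i}-c'_{k,i}|$ over adjacent signals increases to $\rho\sigma_i$ as $k\to\infty$.

**Lemma 1.** Every framer has level $E\ge2\sqrt n$. Every observer also satisfies $E\ge\max\{2\|h\|,\rho S\}$.

*Proof.* Take $x_0=0$ and all noise zero, except that $w_{k-1}=-v_k=\pm\mathbf 1$. Both choices give $y_0=\dots=y_k=0$, so $\mathcal M_k(0)$ contains $\pm\mathbf 1$.

For an observer of finite level, let $r=\lim_kr_k\ge h$. Taking $y=y'$ gives $2\|r\|\le E$. Overlap gives $\rho\sigma_i\le2r_i$ for every $i$. ∎

For undirected networks, define the energy of a vector or matrix $\Psi$ by

$$\mathcal E(\Psi)=\operatorname{tr}\Psi^\top\mathcal L\Psi=\tfrac12\sum_{i,l,j}A_{il}(\Psi_{ij}-\Psi_{lj})^2.\tag{4}$$

**Lemma 2.** For every observer, $A-M=J+W$ with $\|J\|_F\le6S$ and $\operatorname{rank}W\le8S^2$. If the network is undirected, then also

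$$|\langle J,\Psi\rangle|\lesssim S\sqrt{\mathcal E(\Psi)+\mathcal E(\Psi^\top)}+S^2\|\Psi\|\qquad\text{for all }\Psi\in\mathbb R^{n\times n}.\tag{5}$$

*Proof.* Split the singular value decomposition of $N$ as $N_0+N_1$, where $N_1$ contains the singular values above $1/2$. Then $\operatorname{rank}N_1\le4S^2$, and $T_0=I-N_0$ satisfies $\|T_0^{-1}\|\le2$. By (2),

$$MT_0=T_0A-K-W_0,\qquad W_0=N_1A-MN_1,\qquad\operatorname{rank}W_0\le8S^2.\tag{6}$$

The first claim follows with $J=(K+N_0A-AN_0)T_0^{-1}$ and $W=W_0T_0^{-1}$.

Now let the network be undirected, and put $K_0=T_0^{-1}K$. Then $\|K_0\|_F\le2S$ and

$$J=K_0+(\mathcal LN_0-N_0\mathcal L)+(JN_0-N_0K_0).$$

The last term has nuclear norm at most $8S^2$. Since $\mathcal L^2\preceq\mathcal L$, the middle term contributes at most $S\sqrt{\mathcal E(\Psi)}+S\sqrt{\mathcal E(\Psi^\top)}$ to $|\langle J,\Psi\rangle|$. It remains to bound $\langle K_0,\Psi\rangle$.

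For $\zeta=e^{\mathrm i\theta}$ with $\theta\in[-\pi,\pi]$, let $H=T_0^{-1}(\zeta I-M)^{-1}K$. By Parseval's identity, the mean of $\|H\|_F^2$ over $\theta$ is at most $4S^2$. Equation (6) gives

$$K_0=(\zeta I-A)H+K_0H+T_0^{-1}W_0H.$$

Let $Q_\zeta$ be the orthogonal projector onto $(\ker W_0H)^\perp$, and put $U=H(I-Q_\zeta)$. Multiplying on the right by $I-Q_\zeta$ yields

$$K_0=\begin{bmatrix}\zeta I-A&K_0\end{bmatrix}\begin{bmatrix}U\\U+Q_\zeta\end{bmatrix}.\tag{7}$$

Since $UQ_\zeta=0$, the second factor has squared Frobenius norm at most $2\|H\|_F^2+8S^2$.

For $\eta>0$, put $\mathcal L_\eta=\mathcal L+\eta I$ and $Y=(\mathcal L_\eta^2+K_0K_0^\top)^{1/2}$. The first factor in (7), multiplied by its adjoint, equals

$$\mathcal L^2+|\zeta-1|^2A+K_0K_0^\top\preceq Y^2+\theta^2I.$$

Therefore,

$$\operatorname{tr}K_0^\top(Y^2+\theta^2I)^{-1}K_0\le2\|H\|_F^2+8S^2.$$

For $s>0$, the mean of $(s^2+\theta^2)^{-1}$ is $\arctan(\pi/s)/(\pi s)\ge(\pi s+s^2)^{-1}$. Hence, with $P=\pi Y+Y^2$,

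$$\operatorname{tr}K_0^\top P^{-1}K_0\le16S^2.\tag{8}$$

Proposition 1 gives $Y\succeq\mathcal L_\eta$ and $\mathcal L_\eta Y^{-1}\mathcal L_\eta\preceq\mathcal L_\eta$. Also, $Y^{-1}\preceq\pi P^{-1}+I$. It follows that

$$\operatorname{tr}(Y-\mathcal L_\eta)\le\operatorname{tr}(Y-\mathcal L_\eta Y^{-1}\mathcal L_\eta)=\operatorname{tr}K_0^\top Y^{-1}K_0\lesssim S^2.$$

Thus $P=\pi\mathcal L_\eta+\mathcal L_\eta^2+Z$, where $Z=\pi(Y-\mathcal L_\eta)+K_0K_0^\top\succeq0$ and $\operatorname{tr}Z\lesssim S^2$. By (8) and Cauchy–Schwarz,

$$\langle K_0,\Psi\rangle^2\le16S^2\operatorname{tr}\Psi^\top P\Psi\lesssim S^2\operatorname{tr}\Psi^\top(\mathcal L_\eta+\mathcal L_\eta^2)\Psi+S^4\|\Psi\|^2.$$

Letting $\eta\to0$ proves (5). ∎

### B. Width–Sensitivity Trade-off

We next show that an observer with narrow intervals must have a sensitive center.

**Lemma 3.** Suppose $\tau\ge1$ and $\|h\|\le\tau\sqrt n/4$. Then $S^2\gtrsim n/\tau^2$. If the network is undirected and vertex-transitive, then $S^2\gtrsim nG(\tau)/\tau^2$.

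*Proof.* Since $G(\tau)\le\tau$, we may assume $S^2<n/16$. Put $u_i=\min\{1,h_i/\tau\}$ and $g=\mathbf 1-u$. At most $n/4$ indices have $h_i>\tau/2$, and at most $n/4$ have $|N_{ii}|>1/2$. All other indices have $g_i,b_i\ge1/2$. Hence $g^\top b\ge n/8$. Moreover, $h=|M|h+b$ implies

$$(|M|u)_i\le u_i-b_i/\tau\qquad\text{whenever }g_i>0.\tag{9}$$

For a matrix $F$, define

$$\Theta(F)=\sum_{B_{ij}=1}F_{ij}-\sum_{B_{ij}=0}|F_{ij}|.$$

Let $F_0=D_g(A-M)D_u$. By (9), its absolute row sums are at most $2$, and

$$\Theta(F_0)\ge g^\top(A-|M|)u\ge\frac n{8\tau}+g^\top(I-A)g.$$

Here we used $Au-u=(I-A)g$. The last term is nonnegative because $\|A\|=1$.

Call a column of $F_0$ *heavy* if its absolute sum exceeds $4\Delta+1$, and let $p$ be the number of heavy columns. Every column has absolute mass at most $2\Delta$ on the support of $B$. A heavy column therefore contributes less than $-1$ to $\Theta(F_0)$. Let $\bar u$ be $u$ with the entries indexed by heavy columns set to zero, and put $F=D_g(A-M)D_{\bar u}$. Then

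$$\Theta(F)\ge X:=\frac n{8\tau}+g^\top(I-A)g+p,\qquad\|F\|^2\le2(4\Delta+1).$$

Write $F=F_1+F_2$, where $F_1=D_gJD_{\bar u}$ and $F_2=D_gWD_{\bar u}$. Let $Q$ be the orthogonal projector onto the row space of $F_2$. Since $\operatorname{rank}Q\le8S^2$,

$$\|F_2\|_*=\|FQ-F_1Q\|_*\le8S^2\|F\|+6\sqrt8\,S^2\lesssim S^2.$$

Consequently, every matrix $\Phi$ with entries in $[0,1]$ that equals $1$ on the support of $B$ satisfies

$$X\le\langle F,\Phi\rangle\lesssim|\langle J,D_g\Phi D_{\bar u}\rangle|+S^2\|\Phi\|.\tag{10}$$

Taking $\Phi=B$ gives $n/\tau\lesssim S\sqrt n+S^2\lesssim S\sqrt n$. This proves the first claim.

For the second, write $G=G(\tau)$ and

$$R=(\mathcal L+I/\tau)^{-1}=\sum_{s\ge0}(1+1/\tau)^{-s-1}A^s.$$

This matrix is nonnegative, with row sums $\tau$ and diagonal entries $G$. Choose

$$\Phi_{ij}=\min\{1,(RB)_{ij}/G\}.$$

This choice is admissible because $(RB)_{ij}\ge GB_{ij}$. Since $B$ is an affine function of $A$, the matrix $\Phi$ is symmetric. Its row sums, and hence its norm, are at most $\Lambda=\Delta\tau/G$. By (4), truncation does not increase energy, so

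$$\mathcal E(\Phi)\le\frac{\operatorname{tr}(BR\mathcal LRB)}{G^2}\le\frac{\Delta^2\operatorname{tr}R}{G^2}=\frac{\Delta^2n}G\lesssim\Lambda X.$$

For $f,f'\in[0,1]^n$, we have

$$(f_i\Phi_{ij}-f_l\Phi_{lj})^2\le2(\Phi_{ij}-\Phi_{lj})^2+2\Phi_{lj}^2(f_i-f_l)^2.$$

Summing as in (4) gives $\mathcal E(D_f\Phi D_{f'})\le2\mathcal E(\Phi)+2\Lambda\mathcal E(f)$. Furthermore, $\mathcal E(g)\le X$ and

$$\mathcal E(\bar u)\le2\mathcal E(u)+2\|u-\bar u\|^2\le2\mathcal E(g)+2p\le2X.$$

Thus $\Psi=D_g\Phi D_{\bar u}$ satisfies $\mathcal E(\Psi)+\mathcal E(\Psi^\top)\lesssim\Lambda X$ and $\|\Psi\|\le\Lambda$. Combining (5) and (10),

$$X\lesssim S\sqrt{\Lambda X}+S^2\Lambda.$$

It follows that $n/(8\tau)\le X\lesssim S^2\Lambda$, which is the second claim. ∎

### C. The Best Level of an Observer

**Theorem 1** (Observer Limit).

1. For every network (1), $E_{\rm obs}\gtrsim\sqrt{n\rho}$.
2. For homogeneous networks, $E_{\rm obs}\lesssim\sqrt n\,F_{\rm obs}$.
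3. For undirected vertex-transitive networks, $E_{\rm obs}\asymp\sqrt n\,F_{\rm obs}$.

*Proof.* Take an observer of finite level $E$, and set $\tau=2E/\sqrt n$. By Lemma 1, Lemma 3 applies. Its first claim gives $E\ge\rho S\gtrsim\rho n/E$, proving part 1. Its second gives $E\gtrsim\rho\sqrt{nG(\tau)}/\tau$. Together with $E=\tau\sqrt n/2$, this proves the lower bound in part 3.

For part 2, fix $t\ge1$ and choose $N=0$ and $L=A/t$. Then $M=(1-1/t)A$ and $h=(t+1)\mathbf 1$. By homogeneity,

$$\sigma_i^2=\frac1{nt^2}\sum_j\sum_{s\ge0}(1-1/t)^{2s}(1-\lambda_j)^{2s+2}\le\frac{2G(t)}{t^2}=:\sigma^2,$$

where we used $1-(1-1/t)(1-\lambda_j)\ge(\lambda_j+1/t)/2$. With $\alpha=1+\rho\sigma/(t+1)$, every radius tends to $t+1+\rho\sigma$. Adjacent releases therefore eventually overlap by at least $1$ in every coordinate. The level is at most $\sqrt n\,(2t+2+3\rho\sigma)$. ∎

In particular, on undirected vertex-transitive networks, optimizing all entries of $L$ and $N$ gains only a constant factor over the family $L=A/t$, $N=0$.

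### D. An Order-Optimal Guaranteed Private Mechanism

**Theorem 2** (Limit of All Framers). For homogeneous networks, $E_{\rm opt}\asymp\sqrt n\,F_{\rm opt}$.

*Proof.* Fix $t\ge1$, and let $\Pi$ be the spectral projector of $\mathcal L$ for $[0,1/t]$. It commutes with $A$, and its diagonal entries equal $\mu=\mu(t)$.

*Upper bound.* Run the filter

$$c_{k+1}=Ac_k+t^{-1}A\Pi(y_k-c_k),\qquad c_0=0.$$

Considering the range and kernel of $\Pi$ separately gives $\|A(I-\Pi/t)\|\le1-1/t$. Hence, along (1),

$$\|x_k-c_k\|\le(1-1/t)^k\|x_0\|+(t+1)\sqrt n.$$

There is therefore a $k_0$ such that $\|y_k-c_k\|\le(t+3)\sqrt n$ for all trajectories and all $k\ge k_0$.

For $k<k_0$, release $y_k+[-1,1]^n$. For $k\ge k_0$, let $\bar y_k$ be the projection of $y_k$ onto the ball with center $c_k$ and radius $(t+3)\sqrt n$. Release the smallest interval containing $c_k$ and $\bar y_k$, enlarged on each side by

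$$r_*=1+\rho\sqrt{\mu/t}.$$

Along (1) we have $\bar y_k=y_k$, so this is a framer.

The impulse response of the filter is $t^{-1}(1-1/t)^s\Pi A^{s+1}$, $s\ge0$. For each $i$, the squared norms of its $i$th rows sum to at most $\mu/t$. Adjacent signals thus satisfy $\|c_k-c_k'\|_\infty\le r_*-1$, and both releases contain $c_k+[-1,1]^n$. Each release has Euclidean diameter at most $\sqrt n\,(t+3+2r_*)$. The level is at most twice this quantity.

*Lower bound.* Let a framer have finite level $E$. We claim that

$$\rho\sqrt{\mu(t)/t}\ge120\,t\quad\Longrightarrow\quad E\ge t\sqrt n/220.\tag{11}$$

Given (11), its premise must fail at $t=221E/\sqrt n\ge1$. Then $F_{\rm opt}\le121t\lesssim E/\sqrt n$, as required.

To prove (11), put $\kappa=\lfloor t\rfloor$ and fix a time $k\ge\kappa$ at which Definition 4 holds with parameter $\epsilon$. Let $\gamma$ be a standard Gaussian vector in $\mathbb R^n$, and define entrywise

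$$f(\gamma)=\sin(\Pi\gamma/\sqrt\mu)\in[-1,1]^n.$$

Take $x_0=0$, $v=0$, and no disturbance before time $k-\kappa$. Then apply $w_{k-\kappa+s}=A^sf(\gamma)$ for $0\le s<\kappa$. These disturbances are admissible, and

$$y_{k-\kappa+s}=x_{k-\kappa+s}=sA^{s-1}f(\gamma),\qquad1\le s\le\kappa.$$

By causality, we may extend this record by zeros after time $k$. The map $\gamma\mapsto y$ has Lipschitz constant at most $t^{3/2}/\sqrt\mu$. Under the premise of (11), any $\gamma,\gamma'$ within distance $120$ therefore give adjacent signals.

Fix $i$, and write $x_{k}^i=\kappa\varphi(\gamma)$ with $\varphi=(A^{\kappa-1}f)_i$. The function $\varphi$ is odd and bounded by $1$. Each $(\Pi\gamma)_j/\sqrt\mu$ is standard normal, so Gaussian integration by parts shows that $\mathbb E[\varphi\gamma^\top]$ is the $i$th row of $e^{-1/2}\mu^{-1/2}A^{\kappa-1}\Pi$. Bessel's inequality and $(1-1/t)^{\kappa-1}\ge e^{-1}$ give

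$$\mathbb E\varphi^2\ge e^{-1}\mu^{-1}\big((I-\mathcal L)^{2\kappa-2}\Pi\big)_{ii}\ge e^{-3}.$$

Hence each of the events $\{\varphi\ge1/10\}$ and $\{\varphi\le-1/10\}$ has probability at least $(e^{-3}-1/100)/2>1/60$.

Let $\Omega_i$ be the event that the $i$th released side has length at least $\kappa/10$. Suppose that $\mathbb P(\Omega_i)<1/120$. Then both sets $U_\pm=\{\pm\varphi\ge1/10\}\setminus\Omega_i$ have probability above $1/120$. The released side lies in $(0,\infty)$ on $U_+$ and in $(-\infty,0)$ on $U_-$. Overlap forces $\operatorname{dist}(U_+,U_-)\ge120$, so

$$\operatorname{Var}\operatorname{dist}(\gamma,U_+)\ge120^2\,\mathbb P(U_+)\mathbb P(U_-)>1.$$

This contradicts Proposition 1. Thus $\mathbb P(\Omega_i)\ge1/120$ for every $i$. Taking the expectation of the squared diameter of the release gives

$$e^{2\epsilon}\ge n\kappa^2/12000\ge nt^2/48000,$$

which proves (11). ∎

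## V. Accuracy Analysis

The level also measures accuracy. For a framer whose adjacent releases eventually overlap as in Definition 4, let

$$\mathcal W=\limsup_{k\to\infty}\ \sup_y\|\overline x_k-\underline x_k\|,\qquad\mathcal M_k(y)=[\underline x_k,\overline x_k].$$

The triangle inequality gives $\mathcal W\le E(\mathcal M)\le2\mathcal W$. Without privacy, the least width is $2\sqrt n$, attained by $y_k+[-1,1]^n$. Under the hypotheses of Theorems 1 and 2, $F_{\rm obs}$ and $F_{\rm opt}$ are therefore, up to constants, the factors by which privacy widens the intervals. We now bound the avoidable part of this loss.

**Theorem 3** (Largest Possible Improvement). For homogeneous networks and $\rho\ge1$,

$$1\le E_{\rm obs}/E_{\rm opt}\lesssim\min\{\rho^{1/2},n^{1/4}\}.$$

*Proof.* Let $t_0=2F_{\rm opt}$. Some $t'\in[1,t_0]$ satisfies $\rho\sqrt{\mu(t')/t'}\le t_0$. Since $\mu$ is nonincreasing, $\rho^2\mu(t_0)\le t_0^3$. Splitting the eigenvalues at $1/t_0$ gives $G(t)\le t_0+t\mu(t_0)$. For $t=\max\{t_0,(\rho^2t_0)^{1/4}\}$, we obtain

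$$\rho^2G(t)/t^2\le\rho^2t_0/t^2+t_0^3/t\le2t^2.$$

Hence $F_{\rm obs}\le3t$. Finally, $t/t_0=\max\{1,(\rho^2/t_0^3)^{1/4}\}$, and

$$\rho^2/t_0^3\le\min\{\rho^2,1/\mu(t_0)\}\le\min\{\rho^2,n\}.$$

Theorem 1(2) and Theorem 2 complete the proof. ∎

## VI. Illustrative Examples

We consider two families.

- *Lattices* are the undirected nearest-neighbor graphs on $\mathbb Z_\nu^d$, with $d$ fixed and $n=\nu^d$. For $d=1$, we also include the directed ring. We assume $\rho\ge2$ and $\nu\ge4\sqrt\rho$.
- *Expanders* are undirected vertex-transitive graphs of fixed degree for which all but one of the $\lambda_j$ are at least a fixed $\lambda_*>0$. They exist for infinitely many $n$ [15]. We assume $1\le\rho\le\sqrt n$, and constants may also depend on $\lambda_*$.

**Corollary 1.** Under these assumptions, the following hold up to constant factors.

| Network | $E_{\rm obs}/\sqrt n$ | $E_{\rm opt}/\sqrt n$ |
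|---|---|---|
| Directed or undirected ring | $\rho^{4/7}$ | $\rho^{4/7}$ |
| Lattice, $d=2$ | $\rho^{1/2}(\log\rho)^{1/4}$ | $\rho^{1/2}$ |
| Lattice, $d\ge3$ | $\rho^{1/2}$ | $\rho^{4/(d+6)}$ |
| Expander | $\rho^{1/2}$ | $1$ |

*Proof.* On a lattice, the Fourier mode $\theta\in(2\pi/\nu)\mathbb Z^d\cap(-\pi,\pi]^d$ has eigenvalue $\lambda_\theta=(a/d)\sum_j(1-\cos\theta_j)\asymp\|\theta\|^2$. On the directed ring, $\lambda_\theta=1-|1-a+ae^{\mathrm i\theta}|\asymp\theta^2$. Counting modes and summing over dyadic shells gives, for $1\le t\le\nu^2$,

$$\mu(t)\asymp t^{-d/2},\qquad G(t)\asymp\begin{cases}\sqrt t,&d=1,\\ \log(2t),&d=2,\\ 1,&d\ge3.\end{cases}$$

In both infima, every $t>\nu^2$ is worse than $t=1$. Balancing the two terms and applying Theorems 1 and 2 proves the lattice entries. For the directed ring, the lower bound on $E_{\rm obs}$ follows from $E_{\rm obs}\ge E_{\rm opt}$.

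On an expander, $\mu(2/\lambda_*)=1/n$. Hence $F_{\rm opt}\lesssim1+\rho/\sqrt n\lesssim1$. Theorems 1(1), 2 and 3 give the last row. ∎

The last row attains the bound in Theorem 3. On expanders, privacy at radius $\rho=\sqrt n$ can be had with a constant-factor increase in width, whereas every observer (3) pays a factor of order at least $n^{1/4}$.

The mechanism of Theorem 2 is nonlinear and uses a global projection. On lattices, neither feature is needed.

**Proposition 2** (Two Observers Suffice). On the undirected lattices above, the level $O(\sqrt n\,\rho^{4/(d+6)})$ is attained by running two observers (3), each with $N=0$ and with $L$ supported within the support of $A$. Each agent's interval is read from one of the two, chosen in advance.

*Proof.* Let $l=\lfloor\rho^{2/(d+6)}\rfloor$ and $t=l^2$. Divide $\mathbb Z_\nu$ into $4\lfloor\nu/(4l)\rfloor$ consecutive arcs with lengths in $[l,2l]$. Let $V$ and $V'$ consist of the agents whose first coordinate lies in an arc numbered $0$ and $2$ modulo $4$, respectively. Every agent is at graph distance more than $l/2$ from at least one of these sets. Assign it to the observer associated with such a set.

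For $V$, choose $L=AD/t$, where $D$ is the diagonal indicator of $V$, and do likewise for $V'$. Then $M=A(I-D/t)\ge0$. Consider the random walk with transition matrix $A$, killed with probability $1/t$ after each step that ends in $V$. The entry $(M^sK)_{ij}$ is the probability that the walk from $i$ is killed at $j$ on step $s+1$. Also, $h_i-1$ is its expected lifetime, which is at least $t$.

The first coordinate is a lazy simple random walk. By the gambler's ruin bound, it reaches the middle of an arc of $V$ within $O(l^2)$ steps with probability at least $1/2$. By Kolmogorov's maximal inequality and laziness, it then stays in that arc for order $l^2$ steps with probability bounded below. From any starting point, the walk is thus killed within $O(t)$ steps with probability bounded below. Hence $M$ is Schur stable and $h_i\asymp t$.

The Gaussian heat kernel bound on $\mathbb Z^d$ [16], summed over periods, gives a constant $c>0$ such that, for $i\ne j$ and $s\ge1$,

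$$(A^s)_{ij}\lesssim(s^{-d/2}+\nu^{-d})\,e^{-c\operatorname{dist}(i,j)^2/s}\lesssim\operatorname{dist}(i,j)^{-d}.$$

Suppose $i$ is assigned to $V$. The numbers $(M^sK)_{ij}$ vanish for $j\notin V$, sum to $1$ over $(s,j)$, and are at most $(A^{s+1})_{ij}/t$. Therefore $\sigma_i^2\lesssim l^{-d}/t$, and so $\rho\sigma_i\lesssim t$. A sufficiently large constant $\alpha$ eventually gives overlap at least $1$ in every coordinate. All limiting radii are $O(t)$, so the level is $O(t\sqrt n)$. ∎

## VII. Conclusion and Future Work

For full-state release in undirected vertex-transitive Leontief networks, we determined up to constants the best privacy level of the observers in [1] and of arbitrary framers. The observer structure is order-optimal on large rings, and its largest loss, of order $n^{1/4}$, occurs on expanders. Two questions remain open: whether the Green function lower bound extends to all directed homogeneous networks, and what replaces the two formulas when only part of the state is measured.
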